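# Super optimal rates for density estimation from smooth sample paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection estimators of the marginal density of a continuous time process reach the rate $T^{-1}$ under the weak Castellana-Leadbetter condition WCL, which is usually read as a roughness condition. We ask how smooth the paths can be. We prove that WCL is compatible with paths whose derivative has a given concave modulus of continuity $\omega$ if and only if $\int_0^1du/\omega(u)<\infty$. It is compatible with finite spectral moments of all orders less than 5, but not of order 5. When the integral diverges, we bound from below the risk of all estimators, for densities of Besov regularity $\alpha>1/2$. The bound holds over small perturbations of any strictly stationary process with such paths which keeps leaving a neighbourhood of the estimation interval, and its constant is sharp. Over perturbations of a Gaussian process with $C^2$ paths and integrable $\beta$-mixing coefficients, we find the minimax constant at the rate $\ln T/T$, in the limit of small perturbations.

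*Key Words:* Castellana-Leadbetter's condition, projection estimator, local time, Osgood's condition, spectral moments, minimax constant.

## 1 Introduction

### 1.1 The problem and the framework

A stationary process $X=(X_t,t\in\mathbb R)$ is observed over $[0,T]$, and its marginal density $f$ is to be estimated on $A=[0,1]$. We write $\|\cdot\|$ for the norm of $\mathbb L_2(A)$ and $|\cdot|_\alpha$ for that of the Besov space $\mathcal B_{\alpha,2,\infty}(A)$. Let $S_m$ be the space of piecewise polynomials of degree less than a fixed integer $r>\alpha$ on the regular partition of $A$ into $m$ cells. If $(\varphi_j)$ is an orthonormal basis of $S_m$, the projection estimator is
$$\hat f_m=\sum_j\Big(\frac1T\int_0^T\varphi_j(X_t)dt\Big)\varphi_j .$$

Following Comte & Merlevède (2005), we say that $X$ belongs to $\mathcal X$ if, for $s\ne t$, the pair $(X_s,X_t)$ has a symmetric density $f_{|t-s|}$ depending measurably on $|t-s|$ only. Set $g_u=f_u-f\otimes f$. Their condition is

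**WCL** There is an integrable function $k$ such that $\sup_y\int_0^\infty|g_u(x,y)|du\le k(x)$ for all $x\in\mathbb R$.

It splits into a local part WCL1 and a long range part WCL2, in which the integral is taken over $]0,u_0]$ and $]u_0,\infty[$ respectively. Under WCL, they prove that $\mathbb E\|\hat f_m-f\|^2=O(T^{-1})$ when $|f|_\alpha<\infty$ and $m=m_T$ is large enough.

They interpret WCL1 as saying that the sample paths are not smooth, and their Example 3 confirms this for Gaussian processes. The interpretation is correct for the original condition of Castellana & Leadbetter (1986), which requires $\int_0^\infty\|g_u\|_\infty du<\infty$. Indeed, if the paths are differentiable, then $(X_0,X_u)$ lies with probability at least $1/2$ in a set of area $O(u)$, so that $\|g_u\|_\infty\ge c/u$ for small $u$. In WCL, however, the supremum stands outside the integral, and this argument no longer applies.

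We therefore ask: *how smooth can a process satisfying WCL be, and what does it cost, for the best estimator, to be smoother than that?*

**Definition 1** *A modulus is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty[$ with $\omega(0)=0$. We set*
$$\Omega(s)=\int_s^1\frac{du}{\omega(u)} .$$
*A path $x$ is of class $C^{1,\omega}$ if it is differentiable and $|x'(t)-x'(s)|\le\omega(|t-s|)$ for all $s,t$. It is locally of class $C^{1,\omega}$ if this holds on each compact interval up to a constant factor, which may depend on the path and on the interval. A turning time is a strict local extremum of the path.*

We denote by $\beta^*_u$ the absolute regularity coefficient between $\sigma(X_t,t\le0)$ and $\sigma(X_t,t\ge u)$.

### 1.2 Some bibliographic remarks

Parametric rates in continuous time go back to Castellana & Leadbetter (1986); see also Bosq (1997), Leblanc (1997) and Bosq & Davydov (1999). They reflect the principle of Berman (1969) that regular local times force irregular paths. We refer to Geman & Horowitz (1980), where the local times of differentiable functions are also described, and to Hinz et al. (2026) for recent developments.

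For differentiable processes, the rate $\ln T/T$ was studied by Blanke & Bosq (1997). Sköld & Hössjer (1999) found, under regularity conditions, an equivalent of the variance of the kernel estimator at a point $x$. It is proportional to the density of $(X_0,X'_0)$ at $(x,0)$, which already attributes the logarithm to small velocities. This is the closest work to ours, but it concerns one estimator.

Minimax bounds for intermediate rates are given by Blanke & Bosq (2000), for the worst process in a large class and without exact constants. Lower bounds on the rate are also known for planar diffusions (Amorino & Gloter, 2021) and, up to logarithms, for the joint density of position and velocity in Hamiltonian systems (Delattre et al., 2020). We know of no earlier regularity threshold for WCL, and of no exact minimax constant for smooth paths.

A nondegenerate turn gives the local time a singularity $|x-x_0|^{-1/2}$, which is the kernel of Wicksell's problem. A logarithmic loss is well known there (Groeneboom & Jongbloed, 1995), and the efficient variance is inversely proportional to a smoothness index (Gili et al., 2023). The factor $1/\alpha$ below is the analogue of this fact.

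### 1.3 Outline of the paper

Section 2 shows that the threshold for WCL is given by Osgood's test $\Omega(0)<\infty$. It thus lies just below $C^2$, rather than at $C^1$. The corresponding spectral moment has order 5.

Section 3 deals with arbitrary estimators when $\Omega(0)=\infty$ and $\alpha>1/2$. In a local model built around a given process, each turn per unit time contributes at least $(4+o(1))\,\Omega(T^{-1/(4\alpha)})/T$ to the minimax risk. Section 4 gives two examples for which the lower bounds are attained by $\hat f_m$. The proofs are gathered in Section 5.

## 2 Condition WCL and the regularity of the sample paths

### 2.1 An integral test

**Theorem 2** *For a modulus $\omega$, the following are equivalent.*

*(i) $\int_0^1du/\omega(u)<\infty$.*

*(ii) Some $X\in\mathcal X$ whose paths are a.s. locally of class $C^{1,\omega}$ satisfies* WCL1.

*(iii) Some strictly stationary $X\in\mathcal X$, with paths of class $C^{1,\omega}$, exponentially decreasing $\beta^*_u$ and a compactly supported $C^\infty$ density, satisfies* WCL *with a bounded function $k$.*

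In particular, no process with $C^2$ paths satisfies WCL1, whether it is Gaussian or not. On the other hand, $\omega(u)=u\ln^2(1/u)$ near $0$ passes the test. Hence the super optimal rate is possible when the derivative of the paths is Hölder continuous of every order less than 1.

The reason is that a stationary path has to turn, and a smooth path turns slowly. Define
$$W(u)=\frac14\int_0^u\omega(s)ds,\qquad \Lambda=W^{-1},\qquad p=\Lambda'=\frac4{\omega\circ\Lambda}. \tag{2.1}$$
We shall see that a path of class $C^{1,\omega}$ spends a time at least $\Lambda(y)$ within a small distance $y$ of an extremum. The local time of the fastest turn is therefore the decreasing function $p$, and
$$\int_{y_1}^{y_2}p^2(y)dy=4\int_{\Lambda(y_1)}^{\Lambda(y_2)}\frac{du}{\omega(u)} . \tag{2.2}$$

### 2.2 Application to spectral moments

For Gaussian processes, a finite spectral moment of order 2 rules out WCL1. In general, three more orders are needed.

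**Theorem 3** 1) *Let $X\in\mathcal X$ be square integrable and continuous in mean square, with spectral measure $F$. If*
$$\int\frac{|\lambda|^5}{\ln^a(2+|\lambda|)}F(d\lambda)<\infty \tag{2.3}$$
*holds with $a=1$, then* WCL1 *fails.*

2) *For each $a>1$, there is a bounded, mean square continuous $X\in\mathcal X$ satisfying both* WCL *and (2.3).*

Thus a process satisfying WCL can be twice differentiable in mean square, but not three times.

### 2.3 The projection estimator when the test fails

For a strictly stationary process with continuous paths and a Borel set $B$, let $\mathcal T(B)$ be the set of turning times $t\in[0,1[$ with $X_t\in B$. Put
$$\nu(B)=\mathbb E\,\mathrm{card}\,\mathcal T(B)\qquad\text{and, for $C^2$ paths,}\qquad\kappa(B)=\mathbb E\sum_{t\in\mathcal T(B)}\frac1{|X''_t|}.$$
Both quantities may be infinite. The next result is a non-Gaussian and quantitative counterpart of Example 3 of Comte & Merlevède (2005).

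**Proposition 4** *Let $X\in\mathcal X$ be strictly stationary with paths of class $C^{1,\omega}$, where $\Omega(0)=\infty$. Assume* WCL2 *and $\|f\|<\infty$. If $m=m_T\to\infty$, then*
$$\liminf_{T\to\infty}\frac{T\,\mathbb E\|\hat f_m-f\|^2}{\Omega(m^{-1/2})}\ge4\nu(]0,1[).$$

**Remark 1.** Under WCL one may take $m=[e^T]$. If $\omega(u)=cu$ and $\nu(]0,1[)>0$, Proposition 4 shows that the risk of this choice does not even tend to $0$.

## 3 Minimax rates for smooth processes

### 3.1 A local model

A lower bound over a large class only shows that the class contains some difficult processes. We want to show that the loss occurs close to a prescribed process. Let $X$ be strictly stationary with continuous paths, and assume

**E** There is a bounded open interval $U\supset A$ such that, a.s., all connected components of $\{t:X_t\in U\}$ are bounded.

This holds if $X$ is ergodic and $\mathbb P(X_0\notin U)>0$. We call these components *excursions*. The *shape* of an excursion is the corresponding piece of path, translated in time so as to start at time $0$. We use the letter $e$ for both, and write $|e|$ for the duration and $\mu_e$ for the occupation measure.

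For a function $G\ge0$ of the shape, let $\mathbf n(G)$ be the expected sum of $G(e)$ over the excursions starting in $[0,1[$. By stationarity, the expected sum over those starting in an interval $I$ is $|I|\,\mathbf n(G)$. Moreover $\mathbf n(\mu_e(B))=\mathbb P(X_0\in B\cap U)$, so that $\mathbf n(|e|)\le1$.

Fix $\varepsilon\in]0,1/3[$ such that $A^\varepsilon=[-\varepsilon,1+\varepsilon]\subset U$, and put $A_\varepsilon=]\varepsilon,1-\varepsilon[$. Fix also $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ on $A^\varepsilon$.

**Definition 5** *Let $q=(q_e)$ be a family of probability densities on $[-\varepsilon,\varepsilon]$, bounded by $1/\varepsilon$ and depending measurably on the shape $e$. Given $X$, draw independent variables $\xi_e$ with densities $q_e$, and set*
$$Y_t=X_t+\xi_e\,\chi(X_t)\ \text{ for }t\in e,\qquad Y_t=X_t\ \text{ if }X_t\notin U .$$
*The process $Y$ is strictly stationary, and its marginal density on $A$ is $f_q=\mathbf n(\mu_e*q_e)$. We put*
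$$R_T=\inf_{\tilde f}\ \sup_{q:\,|f_q|_\alpha\le L}\mathbb E_q\|\tilde f-f_q\|^2 ,$$
*where the infimum is over all estimators based on $(Y_t)_{0\le t\le T}$. We write $R_T(m)$ for the same supremum when $\tilde f$ is the estimator $\hat f_m$ computed from $Y$.*

We have $|Y-X|\le\varepsilon$, and $Y$ is locally a translate of $X$ while it visits $A$. The law of $X$ is known to the statistician. Only the laws of the small vertical shifts are unknown. Note that $X$ itself need not belong to the model.

### 3.2 A lower bound for all estimators

**Theorem 6** *Let $X$ be strictly stationary and satisfy* E. *Let $\alpha>1/2$ and $L\ge L_0$, where $L_0$ depends only on $\alpha$ and $\varepsilon$.*

1) *If the paths are of class $C^{1,\omega}$ with $\Omega(0)=\infty$, then*
$$\liminf_{T\to\infty}\frac{T\,R_T}{\Omega(T^{-1/(4\alpha)})}\ge4\nu(A_\varepsilon).$$

2) *If the paths are of class $C^2$, then*
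$$\liminf_{T\to\infty}\frac{T}{\ln T}R_T\ge\frac{\kappa(A_\varepsilon)}\alpha .$$

No mixing condition, joint density or Markov property is assumed. In both cases $TR_T\to\infty$ as soon as the process turns in $A_\varepsilon$ with positive probability.

### 3.3 An upper bound for the projection estimator

Let $K_h(x)=h^{-1}(1-|x|/h)_+$ and $\mathcal E_h(\mu)=\iint K_h(x-y)\mu(dx)\mu(dy)$. Define
$$\Phi(h)=\mathbf n\big(\mathcal E_h(\mu_e|_{A^\varepsilon})\big)=2\int_0^\infty\mathbb E\big[K_h(X_u-X_0);\ X_0,X_u\in A^\varepsilon,\ X([0,u])\subset U\big]du . \tag{3.4}$$
The second equality follows from stationarity.

**Proposition 7** *Let $X$ be strictly stationary with continuous paths. Assume* E *and $\int_0^\infty\beta^*_udu<\infty$. There is a constant $C$ such that, for all $T>0$, $m\ge1$ and $\delta\in]0,1]$,*
$$R_T(m)\le Cm^{-2\alpha}+\frac{(1+C\sqrt\delta)\,\Phi(\delta/m)+C}{T}.$$

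**Remark 2.** If the excursions have local times $\ell_e$ with $\mathbf n(\int\ell_e^2)<\infty$, then $\Phi$ is bounded, and Proposition 7 gives $R_T=O(T^{-1})$. The loss in Theorem 6 is therefore caused by the shape of the paths, and not by the size of the model.

## 4 Sharpness of the bounds: discussion and examples

In this section, $\alpha>1/2$, $L\ge L_0$ and $m_T=\lceil T^{1/(2\alpha)}\rceil$.

### 4.1 A process which turns as fast as possible

**Example 1.** Given a modulus $\omega$, choose $\Delta$ with $W(\Delta)>2$. Let $\tau=(\tau_j)_{j\in\mathbb Z}$, with $\tau_0\le0<\tau_1$, be a stationary renewal process whose gaps are uniform on $[\Delta,2\Delta]$. Label its points alternately as maxima and minima, the label of $\tau_0$ being chosen by a fair coin.

Attach to these points independent levels $M_j$, with density $\pi_+\in C_c^\infty(]1/3,2/3[)$ at maxima and $\pi_-\in C_c^\infty(]-3,-2[)$ at minima. On $[\tau_j,\tau_{j+1}]$, let $X$ move monotonically from $M_j$ to $M_{j+1}$ with speed
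$$|X'_t|=\min\Big(v_j,\ \tfrac12\,\omega\big(2\,\mathrm{dist}(t,\tau)\big)\Big). \tag{4.5}$$
Here $v_j$ is chosen so that the distance covered is $|M_{j+1}-M_j|\in]2,4[$. Without truncation this distance would be $2W(\tau_{j+1}-\tau_j)>4$. Hence $v_j$ exists and is unique, and $v_j\ge1/\Delta$.

The profile $\frac12\omega(2|t|)$ is the classical extremal function of the Korneichuk-Stechkin lemma; see Korneichuk (1991).

**Proposition 8** *The process of Example 1 is strictly stationary, belongs to $\mathcal X$ and has paths of class $C^{1,\omega}$. Its density is in $C_c^\infty$, its coefficients $\beta^*_u$ decrease exponentially, and it satisfies* WCL2. *If $\Omega(0)<\infty$, it satisfies* WCL *with a bounded function $k$.*

**Theorem 9** *If $\Omega(0)=\infty$, then for the process of Example 1 and $U=]-1,2[$,*
$$R_T\sim R_T(m_T)\sim\frac{4\nu(A)}T\int_{T^{-1/(4\alpha)}}^1\frac{du}{\omega(u)} .$$

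So the constant 4 in Theorem 6 is optimal for every such modulus. For instance, if $\omega(u)=u\ln(1/u)$ near $0$, then $R_T\sim4\nu(A)\ln\ln T/T$, whatever $\alpha>1/2$.

### 4.2 The case of Gaussian processes

**Theorem 10** *Let $X$ be a stationary Gaussian process with positive variance, $C^2$ paths and $\int_0^\infty\beta^*_udu<\infty$. Put $\lambda_2=\mathrm{Var}X'_0$. Then* E *holds for every $U$, we have $\kappa(B)=\mathbb P(X_0\in B)/\sqrt{2\pi\lambda_2}$, and*
$$\frac{\kappa(A_\varepsilon)}\alpha\le\liminf_{T\to\infty}\frac{T}{\ln T}R_T\le\limsup_{T\to\infty}\frac T{\ln T}R_T(m_T)\le\frac{\kappa(A^\varepsilon)}\alpha .$$

As $\varepsilon\to0$, both bounds tend to
$$\frac{\mathbb P(X_0\in A)}{\alpha\sqrt{2\pi\lambda_2}} .$$
In this local sense, no estimator removes the logarithm, and the projection estimator has the best constant.

**Example 2.** The theorem applies to the spectral densities $(1+\lambda^2)^{-n}$ with $n\ge3$ an integer. Such a process is a coordinate of an ergodic multivariate Ornstein-Uhlenbeck process.

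**Remark 3.** The choice $m_T$ depends on $\alpha$. We do not treat adaptation to the constant, nor the range $\alpha\le1/2$.

## 5 Proofs

The letter $C$ denotes constants which may change from line to line.

### 5.1 Proof of Theorem 2

Clearly (iii) implies (ii). That (i) implies (iii) is contained in Proposition 8, proved in Section 5.6.

Assume (ii). For $K>0$ and $h\le u_0/K$, WCL1 gives
$$\frac1h\int_0^{Kh}\mathbb P(|X_{t+u}-X_t|\le h)du\le2\int k(x)dx+K\iint_{|x-y|\le h}f(x)f(y)dxdy .$$
The last term tends to $0$ with $h$. Substitute $u=hv$ on the left. By Fatou's lemma, the lower limit of the left-hand side is at least $\int_0^K\mathbb P(v|X'_t|<1)dv$. Letting $K\to\infty$, we get
$$\mathbb E\frac1{|X'_t|}\le2\int k(x)dx\qquad\text{for all }t .$$
Hence $1/|X'|$ is a.s. locally integrable.

Near a zero $t_0$ of $X'$ we have $|X'_t|\le C\omega(|t-t_0|)$. If (i) fails, $X'$ therefore has a.s. no zero, and the paths are strictly monotone. Then, for all $n$,
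$$\pi\ge\mathbb E|\arctan X_n-\arctan X_0|=n\,\mathbb E|\arctan X_1-\arctan X_0| .$$
This is impossible, since the last expectation is positive. □

### 5.2 Proof of Theorem 3

*Case 1.* We use a standard Littlewood-Paley argument. Write $X=\mathbb EX_0+\sum_{j\ge0}Z_j$, where $Z_0$ carries the frequencies $|\lambda|\le1$ and $Z_j$ the frequencies $2^{j-1}<|\lambda|\le2^j$. Let $F_j$ be the variance of $Z_j$. Each $Z_j$ has a version with $C^\infty$ paths. For a compact interval $I$, put
$$c_j=\max_{i=0,1,2}2^{(2-i)j}\sup_I|Z_j^{(i)}| .$$
The inequality $\sup_Ig^2\le C\int_Ig^2+2\int_I|gg'|$ gives $\mathbb Ec_j^2\le C2^{5j}F_j$. By (2.3), $\sum c_j^2/(j+1)<\infty$ a.s. Consequently $c_j=O(\sqrt j)$ and, by the Cauchy-Schwarz inequality, $\sum_{j\le n}c_j=O(n)$.

The series thus converges a.s. in $C^1(I)$ and defines a modification of $X$. For $2^{-n-1}<|t-s|\le2^{-n}$,
$$|X'_t-X'_s|\le|t-s|\sum_{j\le n}c_j+2\sum_{j>n}2^{-j}c_j=O(n2^{-n}).$$
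The paths are locally of class $C^{1,\omega}$ with $\omega(u)=u\ln(1/u)$ near $0$. Since WCL1 depends only on the bivariate laws, it fails by Theorem 2.

*Case 2.* Choose $1<b<(1+a)/2$ and a modulus, $C^2$ on $]0,\infty[$, equal to $u\ln^b(1/u)$ near $0$. The process of Example 1 satisfies WCL by Proposition 8. Its derivative is absolutely continuous.

Within a fixed distance of $\tau_j$, we have $X''_t=\pm\phi(t-\tau_j)$, with the same sign on both sides, where $\phi(t)=\omega'(2|t|)$. Away from the $\tau_j$, the function $X''$ is uniformly bounded and has uniformly bounded variation on unit intervals.

Since $|\phi'(t)|\le C|t|^{-1}\ln^{b-1}(1/|t|)$ near $0$, we have, for small $h$ and $t$,
$$|\phi(t+h)-\phi(t)|\le C\frac h{|t|}\ln^{b-1}\frac1h\qquad\text{if }|t|\ge2h,$$
$$|\phi(t)-\phi(3h)|\le C\ln\frac{3h}{|t|}\,\ln^{b-1}\frac1{|t|}\qquad\text{if }|t|\le3h.$$
It follows that $\int_0^1(X''_{t+h}-X''_t)^2dt\le Ch\ln^{2b-2}(1/h)$. The stationary process $X''$ is thus square integrable and continuous in mean square, so it is the second mean square derivative of $X$. Hence
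$$\int4\sin^2(\lambda h/2)\lambda^4F(d\lambda)\le Ch\ln^{2b-2}(1/h).$$
Multiply by $h^{-2}\ln^{-a}(1/h)$ and integrate over small $h$. The right-hand side gives a finite integral, because $a-2b+2>1$. On the left, keeping only $h\in[1/|\lambda|,2/|\lambda|]$ for large $|\lambda|$ yields (2.3). □

### 5.3 Proof of Proposition 4

We begin with two lemmas, which are also used for Theorem 6.

**Lemma 11** *Let $t_0$ be a turning time of a path $x$ whose derivative has modulus $\omega$ near $t_0$. For small $y$, the component of $\{t:|x(t)-x(t_0)|<y\}$ containing $t_0$ has length at least $\Lambda(y)$.*

*Proof of Lemma 11.* Suppose that $t_0$ is a maximum. The component $]a(y),b(y)[$ shrinks to $t_0$ as $y\to0$, and $x(a)=x(b)=x(t_0)-y$. The monotone functions $a$ and $b$ are differentiable at almost every $y$, where $x'(a)a'=x'(b)b'=-1$. Thus $x'(a)>0>x'(b)$ and
$$(b-a)'=\frac1{x'(a)}+\frac1{|x'(b)|}\ge\frac4{x'(a)-x'(b)}\ge\frac4{\omega(b-a)} .$$
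The nondecreasing function $W(b-a)$ has derivative at least 1 almost everywhere. Hence $W(b-a)\ge y$. □

Let $K\ge1$ and let $B$ be an open interval. A *$K$-system of peaks* of a measure $\mu$ in $B$ is a family of at most $K$ triples $(x_i,s_i,w_i)$, with $s_i=\pm1$ and $0<w_i\le K$, such that:

- the intervals $x_i+s_i]0,1/K[$ are disjoint and their closures lie in $B$;
- $\mu(x_i+s_i[0,y[)\ge w_i\Lambda(y)$ for $0<y\le1/K$.

Its *strength* is $c=\sum w_i^2$.

By Lemma 11, finitely many turning times with levels in $B$ give such a system for the occupation measure, for all large $K$, each with weight 1. Turns of the same type at the same level are merged by adding their weights. This is legitimate because their time intervals are disjoint for small $y$, and it increases the strength.

For a $C^2$ path we take $\omega(u)=u$ in the definition of peaks. Applying Lemma 11 to a multiple of this modulus, we may then give a turning time $t$ any weight $w<|x''(t)|^{-1/2}$.

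For small $h$, put
$$P(y)=p(\max(y,h))\mathbf 1_{0\le y<1/K},\qquad P^*(y)=\sup_{|y'-y|\le4h}P(y').$$
To a system of peaks we associate $\psi(x)=\sum_iw_iP(s_i(x-x_i))$, and we define $\psi^*$ in the same way from $P^*$.

**Lemma 12** *For $h$ small enough, with constants depending only on $K$ and $\omega$,*
$$\int\psi\,d\mu\ge4c\,\Omega(\sqrt h)-C,\qquad\int(\psi^*)^2\le4c\,\Omega(\sqrt h)+C,\qquad\int\psi^*\le C .$$

*Proof of Lemma 12.* By concavity, $\omega(u)\ge\omega(1)u$ on $[0,1]$. Also $W(u)\le u\omega(u)/4$. Therefore
$$\Lambda(h)\le C\sqrt h,\qquad p(h)\le\Lambda(h)/h\le C/\sqrt h . \tag{5.6}$$
The integral of $1/\omega$ between $\Lambda(h)$ and $\sqrt h$ is bounded. Indeed it is at most $\sqrt h\,p(h)/4$ if $\Lambda(h)\le\sqrt h$, and at most $\Lambda(h)/\omega(\sqrt h)$ otherwise. By (2.2), for fixed $y_0>0$,
$$\int_h^{y_0}p^2=4\Omega(\sqrt h)+O(1). \tag{5.7}$$
Hence $\int P^2=4\Omega(\sqrt h)+O(1)$.

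As $P$ is nonincreasing on $[0,\infty[$, integration over its level sets gives
$$\int P(s_i(x-x_i))\mu(dx)\ge w_i\int Pp\ge w_i\int P^2 .$$
This proves the first bound. Next, $\int(P^*)^2=\int P^2+8hp^2(h)$, and the supports of two terms of $\psi^*$ overlap on a length at most $8h$. With (5.6), this proves the second bound. Finally, $\int P^*\le\Lambda(1/K)+8hp(h)$. □

We turn to Proposition 4. Let $I_1,\dots,I_m$ be the cells, and let $\mu$ be the occupation measure of $X$ over $[0,u_0]$. Since $S_m$ contains the step functions, for $T\ge u_0$,
$$\begin{aligned}T\,\mathbb E\|\hat f_m-f\|^2&\ge2m\sum_j\int_0^T\Big(1-\frac uT\Big)\iint_{I_j^2}g_u(x,y)\,dxdy\,du\\&\ge\frac1{u_0}\mathbb E\Big(m\sum_j\mu(I_j)^2\Big)-2u_0\|f\|^2-2\int k .\end{aligned}$$
For the second line, we used WCL2 on $]u_0,T]$, and $f_u\ge0$ together with $1-u/T\ge1-u/u_0$ on $]0,u_0]$.

Take $n$ turning times in $]0,u_0[$ with levels in $]0,1[$, and apply Lemma 12 with $h=1/m$. Let $\bar\psi$ be equal on each cell to the supremum of $\psi$ over this cell. Then $\psi\le\bar\psi\le\psi^*$, so
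$$m\sum_j\mu(I_j)^2\ge2\int\bar\psi\,d\mu-\|\bar\psi\|^2\ge4n\,\Omega(m^{-1/2})-C ,$$
where $C$ depends on the path but not on $m$. Divide by $\Omega(m^{-1/2})\to\infty$ and apply Fatou's lemma. □

### 5.4 Proof of Theorem 6

We use the van Trees inequality (see Gill & Levit, 1995) with a nearly Gaussian prior, in the tradition of Pinsker (1980). The shifts are tilted along the profile of the fastest turn. The prior is adapted to the singular values of the resulting operator, so that no upper bound on the local times is needed.

In case 2 we take $\omega(u)=u$, for which $4\Omega(T^{-1/(4\alpha)})=(\ln T)/\alpha$. The two cases can then be treated together. Fix a positive $\Gamma_0$ smaller than $\nu(A_\varepsilon)$ in case 1, or than $\kappa(A_\varepsilon)$ in case 2. If there is none, there is nothing to prove.

*Step 1: choice of the excursions.* Turning times can be enumerated measurably, as unique extrema over rational intervals. In each excursion, keep the first $n$ of them with levels in $A_\varepsilon$. Give them weight 1 in case 1, and $(|X''_t|+1/n)^{-1/2}$ in case 2.

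Let $\mathcal G$ be the set of shapes for which $1/K\le|e|\le K$ and these turning times form a $K$-system of peaks of $\mu_e$ in $A_\varepsilon$. Denote its strength by $c_e$. By monotone convergence we can fix $n$, and then $K$, such that
$$\Gamma:=\mathbf n(c_e;\mathcal G)>\Gamma_0 .$$
Since $\mathbf n(\mathcal G)\le K\mathbf n(|e|)\le K$, the number $\Gamma$ is finite.

Fix $0<\gamma<1/(2\alpha)$, $\delta\in]0,1/2]$ and $\eta>0$ with $2\alpha\gamma<1-\eta$. Since $\alpha>1/2$, we also have $\gamma<1-\eta$. Put $N=\lceil T^\gamma\rceil$ and $h=1/N$, and let $I_1,\dots,I_N$ be the regular partition of $A$. From now on, constants do not depend on $T$.

*Step 2: a parametric family.* Convolve $y\mapsto\sup_{|y'-y|\le2h}P(y')$ with a smooth probability density rescaled to $[-h,h]$. The result $\tilde P$ satisfies $P(y)\le\tilde P(y')\le P^*(y)$ for $|y-y'|\le h$. By (5.6), it also satisfies $|\tilde P^{(l)}|\le C_lN^{l+1/2}$ for every $l$.

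For $e\in\mathcal G$, put $\Psi_e(x)=\sum_iw_i\tilde P(s_i(x-x_i))$. Then
$$\psi_e(x)\le\Psi_e(x')\le\psi_e^*(x)\qquad\text{if }|x-x'|\le h . \tag{5.8}$$

Fix a probability density $q_0\in C_c^\infty(]-\varepsilon,\varepsilon[)$ with $q_0\le2/(3\varepsilon)$. Define vectors of $\mathbb R^N$ by
$$a_j(e,z)=N^{-1/2}\Psi_e(j/N-z),\qquad\bar a(e)=\int a(e,z)q_0(z)dz,\qquad\tilde a=a-\bar a .$$
By (5.8) and Lemma 12,
$$\int|\tilde a(e,z)|^2q_0(z)dz\le\sup_z|a(e,z)|^2\le4c_e\Omega(\sqrt h)+C . \tag{5.9}$$

For $\theta\in\mathbb R^N$, put $q_{\theta,e}(z)=q_0(z)(1+\langle\theta,\tilde a(e,z)\rangle)$ if $e\in\mathcal G$, and $q_{\theta,e}=q_0$ otherwise. The corresponding function on $A$ is $f_\theta=f_0+H\theta$, where
$$H\theta=\mathbf n\big(\mu_e*(q_0\langle\theta,\tilde a(e,\cdot)\rangle);\mathcal G\big).$$
Here $f_0$ is the convolution of the law of $X_0$ with $q_0$. Hence $|f_0|_\alpha\le L_0-1$ for some $L_0$ depending only on $\alpha$ and $\varepsilon$.

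Let $\sigma_1,\dots,\sigma_N$ be the singular values of $H:\mathbb R^N\to\mathbb L_2(A)$. Thus $Hu_j=\sigma_j\phi_j$ for orthonormal systems $(u_j)$ and $(\phi_j)$. If $(\mathbf e_j)$ is the canonical basis, then
$$\sum_j\sigma_j\ge\sum_j\langle H\mathbf e_j,\sqrt N\mathbf 1_{I_j}\rangle=\mathbf n\Big(\int\sum_j\sqrt N\,\tilde a_j(e,z)\,\mu_e(I_j-z)\,q_0(z)dz;\ \mathcal G\Big).$$
The function $\psi_e$ is supported in $A_\varepsilon\subset A-z$. So (5.8) gives $\sum_j\sqrt Na_j(e,z)\mu_e(I_j-z)\ge\int\psi_ed\mu_e$. The centering contributes a bounded amount, because $\sqrt N\bar a_j\le\varepsilon^{-1}\int\psi_e^*\le C$. By Lemma 12,
$$\sum_j\sigma_j\ge b:=4\Gamma\,\Omega(\sqrt h)-C . \tag{5.10}$$
Note that $b\to\infty$ and $b=O(\ln T)$.

*Step 3: the prior.* For large $T$, put $\rho=b/\sum_j\sigma_j\in]0,1]$ and
$$d_j^{-2}=T^{1-\eta}\Big(\frac{\sigma_j}\rho+\frac1N\Big),\qquad\theta=\theta(\zeta)=\sum_jd_j\zeta_ju_j .$$
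Define a norm on $\mathbb R^N$ by
$$[\zeta]=\delta^{-1}\sup_{e\in\mathcal G,\,|z|\le\varepsilon}|\langle\theta,\tilde a(e,z)\rangle|+|H\theta|_\alpha+|\zeta|/N .$$
We claim that $\mathbb E[\zeta]\to0$ when $\zeta$ is standard Gaussian. This is clear for the third term.

For the first term, note that $d_j^2\le d^2:=NT^{\eta-1}$, which decreases like a negative power of $T$. We have $\langle\theta,a(e,z)\rangle=\sum_iw_iZ_{s_i}(x_i+z)$, where
$$Z_\pm(x)=N^{-1/2}\sum_j\theta_j\tilde P(\pm(j/N-x)),\qquad x\in A .$$
These centered Gaussian processes have variance at most $d^2\int(P^*)^2\le Cd^2\ln N$. They satisfy $|Z'_\pm|\le CN^{3/2}|\theta|$, and $\mathbb E|\theta|\le d\sqrt N$. Taking the maximum over a grid of mesh $N^{-2}$ gives $\mathbb E\sup_A|Z_\pm|\le Cd\ln N\to0$. Since $\sum_iw_i\le K^2$, the first term tends to $0$ in mean.

For the second term, we use the interpolation inequality
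$$|g|_\alpha\le C_l\big(\|g\|+\|g\|^{1-\alpha/l}\|g^{(l)}\|^{\alpha/l}\big),$$
valid for any integer $l>\alpha$. It follows from the description of the Besov norm by the modulus of smoothness of order $l$ (DeVore & Lorentz, 1993, Chapter 2). Now
$$\mathbb E\|H\theta\|^2=\sum_j\sigma_j^2d_j^2\le T^{\eta-1}b,\qquad\mathbb E\|(H\theta)^{(l)}\|\le C_lN^{l+1/2}\,\mathbb E|\theta|\le C_lN^{l+1}.$$
By Hölder's inequality,
$$\mathbb E|H\theta|_\alpha\le o(1)+C_l\,(bT^{\eta-1})^{(1-\alpha/l)/2}N^{\alpha(1+1/l)} .$$
This tends to $0$ for $l$ large enough, because $2\alpha\gamma<1-\eta$. The claim follows.

Take $T$ so large that $\mathbb E[\zeta]\le1/4$. Let $\varphi$ be the standard Gaussian density and $J(\zeta)=\min(1,(2-2[\zeta])_+)$. The prior density of $\zeta$ is $\Pi=c_0J^2\varphi$, where $c_0\le2$ by Markov's inequality.

Jensen's inequality gives $[\mathbf e_j]\,\mathbb E|\zeta_j|\le\mathbb E[\zeta]$, so $[\mathbf e_j]\le1/2$ and $|\partial_jJ|\le1$. Therefore
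$$\int\frac{(\partial_j\Pi)^2}\Pi\le c_0\int(2\partial_jJ-\zeta_jJ)^2\varphi\le20 . \tag{5.11}$$
The density $\Pi$ is Lipschitz and is supported by the compact set $\{[\zeta]\le1\}$. On this set, the $q_{\theta,e}$ are probability densities bounded by $1/\varepsilon$, and $|f_\theta|_\alpha\le L_0$. Thus $R_T$ is at least the Bayes risk.

*Step 4: the Bayes risk.* We reveal the whole path of $X$ and the shifts of all excursions meeting $[0,T]$. This can only decrease the Bayes risk. The likelihood with respect to $\theta=0$ is
$$\prod_{e\in\mathcal G,\ e\cap[0,T]\neq\emptyset}\big(1+\langle\theta,\tilde a(e,\xi_e)\rangle\big),$$
with at most $K(T+2K)$ factors. Given $X$, the scores of the factors are independent and centered. All these excursions start in $[-K,T]$. Hence the Fisher information in the direction $u_j$ is at most
$$\mathcal I_j=\frac{T+K}{1-\delta}\,\mathbf n\Big(\int\langle u_j,\tilde a(e,z)\rangle^2q_0(z)dz;\ \mathcal G\Big).$$
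By (5.9), $\sum_j\mathcal I_j\le(T+K)(b+C)/(1-\delta)$.

The van Trees inequality states that the Bayes quadratic risk for $\zeta_j$ is at least the inverse of the sum of the mean Fisher information for $\zeta_j$ and the prior information (5.11). Here it is at least $(d_j^2\mathcal I_j+20)^{-1}$. Since $\langle f_\theta-f_0,\phi_j\rangle=\sigma_jd_j\zeta_j$, Bessel's inequality gives
$$\begin{aligned}R_T&\ge\sum_j\frac{\sigma_j^2}{\mathcal I_j+20T^{1-\eta}(\sigma_j/\rho+1/N)}\ge\sum_j\frac{(\rho\sigma_j)^2}{\mathcal I_j+20T^{1-\eta}(\rho\sigma_j+1/N)}\\&\ge\frac{b^2}{\sum_j\mathcal I_j+20T^{1-\eta}(b+1)}\ge(1-\delta-o(1))\frac bT .\end{aligned}$$
We used $\rho\le1$, and then the Cauchy-Schwarz inequality with $\sum_j\rho\sigma_j=b$.

Finally, $u/\omega(u)$ is nondecreasing, so $s\mapsto\Omega(e^{-s})$ is concave and vanishes at $0$. Hence
$$\Omega(\sqrt h)\ge\Omega(T^{-\gamma/2})\ge2\alpha\gamma\,\Omega(T^{-1/(4\alpha)}).$$
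By (5.10), the lower limit of $TR_T/\Omega(T^{-1/(4\alpha)})$ is at least $4\Gamma_0(1-\delta)\,2\alpha\gamma$. It remains to let $\delta\to0$, $\gamma\to1/(2\alpha)$, and $\Gamma_0$ increase to $\nu(A_\varepsilon)$ or $\kappa(A_\varepsilon)$. □

### 5.5 Proof of Proposition 7

The squared bias is at most $Cm^{-2\alpha}$, by the approximation property of piecewise polynomials (DeVore & Lorentz, 1993). We split the variance by conditioning on $X$.

*The conditional variance.* Put $h=\delta/m$. We first show that, for any finite measure $\mu$,
$$\sum_j\Big(\int\varphi_jd\mu\Big)^2\le(1+C\sqrt\delta)\,\mathcal E_h(\mu). \tag{5.12}$$
Let $\ell(y)=\mu([y-h,y])/h$, so that $\int\ell^2=\mathcal E_h(\mu)$. For $g\in S_m$ with $\|g\|=1$, extended by zero, put $g^\sharp(y)=\sup_{y-h\le x\le y}|g(x)-g(y)|$. Then
$$\Big|\int g\,d\mu-\int g\ell\Big|\le\int g^\sharp\ell .$$
On each cell $I$, we have $\sup_I|g|+m^{-1}\sup_I|g'|\le C(m\int_Ig^2)^{1/2}$. Treating separately the points within $h$ of a knot, we get $\int(g^\sharp)^2\le C(\delta+\delta^2)$. The Cauchy-Schwarz inequality now gives (5.12).

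Given $X$, the excursions contribute independently to $\hat f_m$. Moreover $\mathcal E_h$ is monotone and invariant under translation. By (5.12), the expected conditional variance is at most
$$\frac{1+C\sqrt\delta}{T^2}\int_0^T\!\!\int_0^T\mathbb E\big[K_h(X_t-X_s);\ X_s,X_t\in A^\varepsilon,\ s,t\text{ in the same excursion}\big]dsdt .$$
By (3.4), this does not exceed $(1+C\sqrt\delta)\Phi(h)/T$.

*The conditional mean.* Let $\varpi(u)=\mathbb P(X([0,u])\subset U)$. By E, $\varpi(u)\le1/6$ for $u\ge u_1$, say. Also $\varpi(3u)\le\varpi(u)^2+\beta^*_u$. Thus, for every $M>u_1$,
$$\int_{3u_1}^{3M}\varpi\le\frac12\int_{u_1}^M\varpi+3\int_0^\infty\beta_u^*du,$$
which shows that $\varpi$ is integrable.

The conditional mean of $\hat f_m$ is the projection of $T^{-1}\int_0^TQ_t\,dt$. Here $Q_t(x)=q_e(x-X_t)$ if $t$ lies in the excursion $e$, and $Q_t=0$ if $X_t\notin U$. We have $0\le Q_t\le1/\varepsilon$.

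Outside an event of probability $\varpi(u/3)$, the variable $Q_0(x)$ coincides with a bounded function of $(X_t)_{t\le u/3}$. The same holds for $Q_u(x)$ and $(X_t)_{t\ge2u/3}$. Hence, uniformly in $x$ and $q$,
$$|\mathrm{cov}(Q_0(x),Q_u(x))|\le C\big(\beta^*_{u/3}+\varpi(u/3)\big).$$
The integrated variance of the conditional mean is therefore at most $C/T$. □

### 5.6 Proof of Proposition 8

The law of the process is invariant under time shifts and under time reversal.

*Regularity.* If some $\tau_j$ lies in $[s,t]$, then (4.5) and concavity give
$$|X'_t-X'_s|\le\tfrac12\omega(2(\tau_j-s))+\tfrac12\omega(2(t-\tau_j))\le\omega(t-s).$$
Otherwise $X'_s$ and $X'_t$ have the same sign, and subadditivity gives $|X'_t-X'_s|\le\frac12\omega(2|t-s|)\le\omega(|t-s|)$.

*Mixing and* WCL2. Let $V_t$ record the direction of motion and the distances from $t$ to the two neighbouring points of $\tau$. This is a stationary Markov process which regenerates at the minima. From any initial state, the first minimum occurs within time $4\Delta$. The time of the fourth minimum therefore has a density uniformly bounded below on $[21\Delta/2,23\Delta/2]$. So Doeblin's condition holds at time $12\Delta$, and $V$ is exponentially $\beta$-mixing.

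For $u>4\Delta$, the processes $(X_t)_{t\le0}$ and $(X_t)_{t\ge u}$ involve disjoint sets of levels. Given $V$, they are independent, with laws depending only on $(V_t)_{t\le0}$ and $(V_t)_{t\ge u}$ respectively. Thus $\beta_u^*$ decreases exponentially.

On an ascending piece, $X_t=M_j+D(M_{j+1}-M_j)$ for a function $D$ determined by $V_t$. The conditional density of $X_t$ given $V$ is then
$$f(x|V_t)=\int_2^4\pi_-(x-D(y))\,\pi_+(x-D(y)+y)\,dy .$$
A similar formula holds on descending pieces. This density and each of its derivatives are uniformly bounded, so $f\in C_c^\infty$. For $u>4\Delta$, we have $g_u(x,y)=\mathrm{cov}(f(x|V_0),f(y|V_u))$. This decreases exponentially, uniformly in $x$ and $y$, and vanishes unless $x\in[-3,1]$. Hence WCL2 holds with $u_0=4\Delta$ and a bounded $k$.

*Joint densities.* Fix $u>0$ and put $Z_t=X_{t+u}-X_t$. Condition on $V$ and on the differences of the finitely many levels involved in $[0,u]$. Then $Z_0$ is fixed while $X_0$ still has a density. It therefore suffices to show that $Z_0$ has a density.

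Let $B$ be a Lebesgue null set. Since $Z$ is $C^1$, the set $\{t:Z_t\in B,Z'_t\ne0\}$ is null. By stationarity, $\mathbb P(Z_0\in B,Z'_0\ne0)=0$.

If $Z'_0=0$, the speeds (4.5) at times $0$ and $u$ are equal. We use three facts.

- Almost surely $\mathrm{dist}(0,\tau)\ne\mathrm{dist}(u,\tau)$.
- Given $\tau$, each $v_j$ has a density, since $|M_{j+1}-M_j|$ has one and is a Lipschitz function of $v_j$.
- Given the levels, the $v_j$ are strictly decreasing functions of independent gaps with continuous laws. So they are a.s. distinct.

Consequently, a.s. on $\{Z'_0=0\}$, both times belong to the same interval of constant speed $v_0$. Then $Z_0=\pm uv_0$, which lies in $B$ with probability $0$. Together with reversibility, this shows that $X\in\mathcal X$.

*Condition* WCL1. At level $x$, the speed on $[\tau_j,\tau_{j+1}]$ is one of the numbers $v_j$, $2/p(|x-M_j|)$ and $2/p(|x-M_{j+1}|)$. The local time of this piece is thus at most
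$$\max\big(\Delta,\ \tfrac12p(|x-M_j|),\ \tfrac12p(|x-M_{j+1}|)\big). \tag{5.13}$$
Let $\ell$ be the local time over $[0,1+u_0]$ and $p_0(y)=p(|y|)\mathbf 1_{|y|\le4}$. Then $\ell(x)\le C\sum_jp_0(x-M_j)$, with a bounded number of terms.

If $\Omega(0)<\infty$, then $p_0\in\mathbb L_2(\mathbb R)$ by (2.2). Since the levels have bounded densities, $\sup_x\mathbb E\ell^2(x)<\infty$. For any measurable $G\ge0$,
$$\int_0^{u_0}\mathbb EG(X_0,X_u)du=\mathbb E\int_0^1\!\!\int_0^{u_0}G(X_s,X_{s+u})duds\le\iint G(x,y)\,\mathbb E[\ell(x)\ell(y)]dxdy .$$
So $\int_0^{u_0}f_u(x,y)du\le C$ almost everywhere. We set $f_u=0$ on the exceptional null set and outside $[-3,1]^2$. Then WCL1 holds with $k=C\mathbf 1_{[-3,1]}$. □

### 5.7 Proof of Theorem 9

Each excursion contains exactly one turning time, a maximum at a level $M\in]1/3,2/3[$. The total mass of $\mathbf n$ is thus $\nu(A)=\nu(A_\varepsilon)$, and the lower bound is Theorem 6.

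By (5.13), $\mu_e$ has a density at most $\max(p(M-x),C)$ on $]-1,M[$. We split $\mu_e$ at $M-h$. By (5.6), the upper part has mass $O(\sqrt h)$, so its energy $\mathcal E_h$ is bounded. The energy of the lower part is at most the integral of its squared density, hence at most $4\Omega(\sqrt h)+C$ by (5.7).

Since $\mathcal E_h^{1/2}$ is subadditive, $\Phi(h)\le(4+o(1))\nu(A)\Omega(\sqrt h)$. For fixed $\delta$, the bound $\omega(u)\ge\omega(1)u$ gives
$$\Omega\big(\sqrt{\delta/m_T}\big)=\Omega(T^{-1/(4\alpha)})+O(1).$$
We conclude by applying Proposition 7 and letting $\delta\to0$. □

### 5.8 Proof of Theorem 10

Condition E follows from ergodicity. By mixing, $X'_0$, $X''_0$ and $X_u-X_0$ for $u>0$ have positive variances. Almost surely $X'$ has no degenerate zero (Bulinskaya's lemma), so its zeros are the turning times.

We use Rice's formula with weights (Azaïs & Wschebor, 2009, Chapter 6). Since $X'_0$ is independent of $(X_0,X''_0)$, it reads, for $G\ge0$,
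$$\mathbb E\sum_{t\in[0,1[:\,X'_t=0}G(X_t,X''_t)=\frac{\mathbb E\big(|X''_0|\,G(X_0,X''_0)\big)}{\sqrt{2\pi\lambda_2}} .$$
The choice $G(x,z)=\mathbf 1_B(x)/|z|$ gives the value of $\kappa(B)$. The lower bound is then Theorem 6.

By Proposition 7, applied with $\delta$ arbitrarily small, it remains to prove that
$$\Phi(h)\le(2\kappa(A^\varepsilon)+o(1))\ln(1/h). \tag{5.14}$$

Two centered jointly Gaussian variables with correlation $\varrho$ are both positive with probability $1/4+\arcsin(\varrho)/(2\pi)$. If they are measurable with respect to parts of the path at distance $s$, it follows that $|\varrho|\le2\pi\beta^*_s$. Hence the conditional variance of $X_u-X_0$ given $(X_t)_{u/3\le t\le2u/3}$ tends to $2\mathrm{Var}X_0$ as $u\to\infty$.

For $u\ge u_2$, say, the conditional density of $X_u-X_0$ is thus uniformly bounded. The integrand in (3.4) is then at most $C\varpi(u/3)$, which is integrable by Section 5.5.

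For $u\le u_2$, the increment $X_u-X_0$ is independent of $(X_0+X_u)/2$. The integrand in (3.4) is therefore at most
$$\mathbb P\Big(\frac{X_0+X_u}2\in A^\varepsilon\Big)\min\Big(\frac1h,\ \frac1{\sqrt{2\pi\mathrm{Var}(X_u-X_0)}}\Big).$$
As $u\to0$, the first factor tends to $\mathbb P(X_0\in A^\varepsilon)$, and $\mathrm{Var}(X_u-X_0)\sim\lambda_2u^2$. Integrating over $]0,u_2]$ gives (5.14). □
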